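\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\caB}{\mathcal{B}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ang}[1]{\langle #1\rangle}
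\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Second-Moment Proof of the Asymptotic Learning Curves\\ of Kernel Ridge Regression under Power-law Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curve of kernel ridge regression describes how its excess risk depends on the regularization, the smoothness of the target and the noise.
Li, Zhang and Lin determined this curve for kernels with power-law eigenvalues.
Their proof combines operator and vector Bernstein inequalities, a truncation argument, an $L^q$-embedding theorem and a variance estimate from a separate paper.
In this paper, we give a short, self-contained proof of their noisy and noiseless theorems in which the only tail bound is Markov's inequality.
The main step bounds the regularized sample covariance from below by splitting the sample into a fixed number of blocks and multiplying one contraction from each block.
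The bias and the variance then need one second moment each.
The proof also removes the H\"older assumption on the kernel and identifies the risk up to a factor $1+o_{\bbP}(1)$ outside the nearly interpolating regime.
\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) is a basic method of nonparametric regression, and through the neural tangent kernel~\citep{jacot} it also serves as a model for wide neural networks.
The classical theory~\citep{caponnetto,fischer} gives its worst-case rate when the regularization parameter $\lambda$ is well tuned.
Questions about overfitting ask for more: the exact order of the error, for a fixed target and for every $\lambda$.
This function of $\lambda$ is the learning curve.

For eigenvalues decaying like a power, the curve was predicted in \citep{bordelon,cui} from a Gaussian model of the eigenfunctions.
Li, Zhang and Lin~\citep{source} proved it without that model.
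If the eigenvalues have decay rate $\beta$, the target has smoothness $s$, the noise has variance $\sigma^2$ and $\lambda\asymp n^{-\theta}$, then the excess risk has order
\[
  n^{-\min(s,2)\theta}+\sigma^2 n^{-(1-\theta/\beta)}\qquad\text{for }\theta<\beta,
\]
up to a logarithm when $s=2$. For $\theta\ge\beta$ it is at least $\sigma^2n^{-o(1)}$.
They also obtained the corresponding curve for noiseless data.
Most of the work in their proof goes into three places: $\theta$ close to $\beta$, targets so rough that they may be unbounded, and the lower bound on the variance.

In this paper, we show that second moments suffice in all three places.

\subsection{Our contributions}

We prove both main theorems of \citep{source}, for their whole range of parameters, using only the spectral theorem and Markov's inequality.
Let $T$ and $T_X$ be the population and sample covariance operators, and let $A=(T+\lambda)^{-1/2}(T_X+\lambda)(T+\lambda)^{-1/2}$.
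The usual route shows that $A$ converges to the identity in operator norm. We only need $A^{-1}$ to be bounded.
\begin{itemize}
  \item We prove this boundedness directly (Lemma~\ref{lem:key}).
  Each block of the sample gives a contraction that is small in mean square, and these gains multiply across independent blocks.
  A telescoping sum turns the smallness of the product into a lower bound on $A$. This is the main new step.
  \item We obtain the upper and lower bounds on the variance together, by expanding one quadratic form in the Hilbert--Schmidt norm (Lemma~\ref{lem:var}).
  H\"older continuity of the kernel is not needed.
  \item We treat the bias for all $s>0$ by one classical calculation (Lemma~\ref{lem:bias}), which uses only the $L^2$ norm of the residual.
  For nearly interpolating estimators we test the normal equation against the error (Lemma~\ref{lem:interp}).
\end{itemize}

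\subsection{Related works}

The closest work is \citep{source}, from which we take the statements, the assumptions and the strategy of comparing a very small $\lambda$ with a larger one.
Its bias analysis builds on \citep{fischer} and on the truncation and $L^q$-embedding method of \citep{zhangKRR,zhangSpectral}.
Its variance estimate comes from \citep{interp}, which extends \citep{saturation}. The monotonicity of the variance in $\lambda$, which we also use, appears in those two papers.

Several later works extend these results.
Li, Gan, Shi and Lin~\citep{analytic} obtained the $1+o_{\bbP}(1)$ form of the curve for a class of spectral algorithms containing KRR, so that form is not new here.
They use analytic functional calculus and a regularity condition on the eigenfunctions that implies Assumption~\ref{assu:emb} below.
Long, Peng and Wu~\citep{long} studied noiseless rates under the usual source condition and in stronger norms.
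The approach of \citep{barzilai,cheng} splits the spectrum and uses random matrix concentration.
It covers other feature distributions, but \citep{cheng} leaves the matching variance lower bound open for its class of dependent features.

Mourtada and Rosasco~\citep{mourtada} gave an elementary analysis of ridge regression that replaces matrix concentration by exchangeability.
Their risk bound is an upper bound for targets in the RKHS. It carries a factor $1+\sup_x k(x,x)/(n\lambda)$, which stays bounded only for $\theta\le1$, and so it does not yield the learning curve.

Some of our ingredients are standard.
Normalizing by $(T+\lambda)^{-1/2}$ and centering at the population ridge solution are found in \citep{caponnetto,smale,hsu}.
For second-moment bounds on the centered residual, see \citep{smale} and \citep[Chapter 7]{bach}.
The bound on the normalized features under an embedding condition is from \citep{fischer}.
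Shrinking an error geometrically with independent batches is the idea of Gross's golfing scheme~\citep{gross}, where each batch is controlled by a matrix concentration inequality.
Mean-square estimates for products of independent contractions also underlie the randomized Kaczmarz method~\citep{strohmer}.
The boundedness of $A^{-1}$ is itself a known consequence of matrix concentration~\citep{tropp,fischer}, but we are not aware of an earlier appearance of the proof given here.

\paragraph{Notations}
We use $O,o,\Omega,\Theta$ and their versions in probability, and $a_n\asymp b_n$ means $a_n=\Theta(b_n)$.
As in \citep{source}, $O^{\poly}_{\bbP}(b_n)$ means $O_{\bbP}(n^pb_n)$ for every $p>0$, and $\Omega^{\poly}_{\bbP}(b_n)$ means $\Omega_{\bbP}(n^{-p}b_n)$ for every $p>0$.
Norms and inner products without a subscript are those of the RKHS.
For operators, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_{\HS}$ is the Hilbert--Schmidt norm, and $\preceq$ is the order of quadratic forms.
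We write $u\otimes u$ for the operator $v\mapsto\ang{u,v}u$.

\section{Preliminaries}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d.\ copies of a pair $(x,y)\in\caX\times\R$, where $\caX\subset\R^d$ is compact.
Write $\mu$ for the law of $x$, $L^2=L^2(\caX,\mu)$, $X=(x_1,\dots,x_n)$ and $f^*(x)=\E[y\mid x]$.
Fix a continuous positive definite kernel $k$ with separable reproducing kernel Hilbert space (RKHS) $\caH$, and put $k_x=k(x,\cdot)$.
The KRR estimator and its conditional excess risk are
\[
  \hat f_\lambda=\argmin_{f\in\caH}\Big(\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\norm{f}^2\Big),
  \qquad
  \caE(\lambda)=\E\big[\norm{\hat f_\lambda-f^*}_{L^2}^2\,\big|\,X\big].
\]

\subsection{The integral operator}

On $\caH$, consider the positive trace-class operators
\[
  T=\E[k_x\otimes k_x],\qquad T_X=\frac1n\sum_{i=1}^n k_{x_i}\otimes k_{x_i}.
\]
The first is the integral operator of $k$, and $\ang{f,Tf}=\norm{f}_{L^2}^2$.
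Setting the gradient of the KRR objective to zero gives the normal equation
\begin{equation}\label{eq:normal}
  (T_X+\lambda)\hat f_\lambda=\frac1n\sum_{i=1}^n y_ik_{x_i}.
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T$, with eigenfunctions $e_\ell\in\caH$ orthonormal in $L^2$.
The functions $\lambda_\ell^{1/2}e_\ell$ are an orthonormal basis of $(\ker T)^\perp$.
The members of a countable orthonormal basis of $\ker T$ vanish $\mu$-a.e., so
\begin{equation}\label{eq:mercer}
  k_x=\sum_\ell\lambda_\ell e_\ell(x)e_\ell\quad\text{in $\caH$, for $\mu$-a.e.\ }x.
\end{equation}

\begin{assumption}[Eigenvalue decay]\label{assu:edr}
  We have $\lambda_\ell\asymp\ell^{-\beta}$ for some $\beta>1$.
\end{assumption}

\subsection{The embedding index of an RKHS}

For $t\ge0$, the space $[\caH]^t$ consists of the functions $f=\sum_\ell c_\ell e_\ell\in L^2$ with $\norm{f}_{[\caH]^t}^2=\sum_\ell\lambda_\ell^{-t}c_\ell^2<\infty$.
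When $t\ge1$ the series converges in $\caH$, and we identify $f$ with its sum there.
Let $M_\alpha$ be the norm of the inclusion $[\caH]^\alpha\hookrightarrow L^\infty(\mu)$.
The embedding index is $\alpha_0=\inf\{\alpha:M_\alpha<\infty\}$.

\begin{assumption}[Embedding index]\label{assu:emb}
  We have $\alpha_0=1/\beta$.
\end{assumption}

For $\alpha>1/\beta$, apply the inclusion to the countably many finite sums $\sum_\ell b_\ell\lambda_\ell^{\alpha/2}e_\ell$ with rational $b_\ell$ and $\sum_\ell b_\ell^2\le1$.
Taking the supremum over them gives
\begin{equation}\label{eq:emb}
  \sum_\ell\lambda_\ell^\alpha e_\ell(x)^2\le M_\alpha^2<\infty\quad\text{for $\mu$-a.e.\ }x.
\end{equation}
We use Assumption~\ref{assu:emb} only through this inequality.

\section{Main Results}

A lower bound for a fixed target requires its exact smoothness, which is specified as in \citep{cui,source}.

\begin{assumption}[Source condition]\label{assu:source}
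  For some $s>0$ we have $f^*=\sum_\ell c_\ell e_\ell$ with $c_\ell=a_\ell\lambda_\ell^{s/2}\ell^{-1/2}$, where $|a_\ell|$ is bounded away from zero and infinity.
\end{assumption}

In particular, $f^*\in[\caH]^t$ for every $t<s$.
Define the population squared bias and the effective dimensions by
\[
  \caB(\lambda)=\sum_\ell\Big(\frac{\lambda c_\ell}{\lambda_\ell+\lambda}\Big)^2,
  \qquad
  \caN_p(\lambda)=\sum_\ell\Big(\frac{\lambda_\ell}{\lambda_\ell+\lambda}\Big)^p\quad(p=1,2).
\]
Put $L_n=\ln n$ if $s=2$, and $L_n=1$ otherwise.

\subsection{Noisy case}

\begin{assumption}[Noise]\label{assu:noise}
  We have $\E[(y-f^*(x))^2\mid x]=\sigma^2>0$ almost surely.
\end{assumption}

\begin{theorem}\label{thm:noisy}
  Let Assumptions~\ref{assu:edr}--\ref{assu:noise} hold, and let $\lambda\asymp n^{-\theta}$ with $\theta>0$.
  \begin{enumerate}
    \item[(i)] If $\theta<\beta$, then
    \[
      \caE(\lambda)=(1+o_{\bbP}(1))\Big(\caB(\lambda)+\frac{\sigma^2}{n}\caN_2(\lambda)\Big)
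      =\Theta_{\bbP}\big(n^{-\min(s,2)\theta}L_n+\sigma^2n^{-(1-\theta/\beta)}\big).
    \]
    \item[(ii)] If $\theta\ge\beta$, then $\caE(\lambda)=\Omega^{\poly}_{\bbP}(\sigma^2)$.
  \end{enumerate}
\end{theorem}

\begin{remark}
  The noise level enters the proof only as a factor in front of the variance term. The theorem therefore also holds when $\sigma^2$ depends on $n$.
\end{remark}

\subsection{Noiseless case}

\begin{theorem}\label{thm:noiseless}
  Let Assumptions~\ref{assu:edr}--\ref{assu:source} hold, let $y=f^*(x)$, and let $\lambda\asymp n^{-\theta}$ with $\theta>0$.
  \begin{enumerate}
    \item[(i)] If $\theta<\beta$, then $\caE(\lambda)=(1+o_{\bbP}(1))\caB(\lambda)=\Theta_{\bbP}(n^{-\min(s,2)\theta}L_n)$.
    \item[(ii)] If $\theta\ge\beta$ and $s>1$, then $\caE(\lambda)=O^{\poly}_{\bbP}(n^{-\min(s,2)\beta})$.
    \item[(iii)] Let $s\ge1$ and $R>0$, and let the target vary over a ball of $[\caH]^s$. For every $X$,
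    \[
      \sup_{\norm{f^*}_{[\caH]^s}\le R}\caE(\lambda)\ge R^2\lambda_{n+1}^s=\Omega(n^{-s\beta}).
    \]
  \end{enumerate}
\end{theorem}

\subsection{Discussion}

Theorems~\ref{thm:noisy} and~\ref{thm:noiseless} contain the two theorems in Section~3 of \citep{source}.
The noisy theorem there has a fifth assumption, H\"older continuity of $k$, which we have dropped.
The table compares the tools in the two proofs.

\begin{center}
\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.41\linewidth}p{0.32\linewidth}@{}}
\toprule
Step & Proof in \citep{source} & This paper\\
\midrule
Sample covariance & Operator concentration, quoted from \citep{fischer,interp} & A product of contractions\\[2pt]
Bias, $s>1/\beta$ & Sup-norm estimates and vector Bernstein & Variance of a sample mean\\[2pt]
Bias, $s\le1/\beta$ & In addition, truncation and $L^q$-embedding & No separate case\\[2pt]
Variance & Quoted from \citep{interp}; H\"older continuity & Expansion of a quadratic form\\[2pt]
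Bias, $\theta\ge\beta$ & Fractional powers and Cordes' inequality & Normal equation, Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{center}

Bernstein-type inequalities give better dependence on the confidence level than our argument does.
The theorems concern orders in probability, so this difference does not affect them.

\section{Proofs}

Let $\tilde f_\lambda=(T_X+\lambda)^{-1}\frac1n\sum_if^*(x_i)k_{x_i}$.
Given $X$, the errors $y_i-f^*(x_i)$ are independent and centered. Hence \eqref{eq:normal} gives $\caE(\lambda)=\Bias^2(\lambda)+\Var(\lambda)$, where
\begin{equation}\label{eq:bv}
  \Bias(\lambda)=\norm{\tilde f_\lambda-f^*}_{L^2},\qquad
  \Var(\lambda)=\frac{\sigma^2}{n^2}\sum_{i=1}^n\norm{(T_X+\lambda)^{-1}k_{x_i}}_{L^2}^2 .
\end{equation}
We normalize by $W=(T+\lambda)^{-1/2}$. Put
\[
  z_i=Wk_{x_i},\qquad Q=WTW=\E[z_i\otimes z_i],\qquad
  A=W(T_X+\lambda)W=I+\frac1n\sum_{i=1}^n(z_i\otimes z_i-Q).
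\]
Then $0\preceq Q\preceq I$ and $\tr Q^p=\caN_p(\lambda)$. The operator $A$ is positive and invertible, and
\begin{equation}\label{eq:white}
  (T_X+\lambda)^{-1}=WA^{-1}W,\qquad \norm{Wg}_{L^2}=\norm{Q^{1/2}g}\le\norm{g}\quad(g\in\caH).
\end{equation}

In Lemmas~\ref{lem:key}--\ref{lem:var} we take $\lambda\asymp n^{-\theta}$ with $0<\theta<\beta$, and we omit the argument of $\caB$ and $\caN_p$.
Fix $\alpha\in(1/\beta,1]$ with $\alpha\theta<1$, and set
\[
  \eta=M_\alpha^2\lambda^{-\alpha}/n\asymp n^{-(1-\alpha\theta)}.
\]
Since $t/(t+\lambda)\le(t/\lambda)^\alpha$ for $t\ge0$, equations \eqref{eq:mercer} and \eqref{eq:emb} give, almost surely,
\begin{equation}\label{eq:lev}
  \norm{z_i}^2=\sum_\ell\frac{\lambda_\ell}{\lambda_\ell+\lambda}e_\ell(x_i)^2\le n\eta .
\end{equation}
The summands of $A-I$ are independent and centered, so
\begin{equation}\label{eq:second}
  \E(A-I)^2=\frac1n\Big(\E\big[\norm{z_1}^2\,z_1\otimes z_1\big]-Q^2\Big)\preceq\eta Q.
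\end{equation}
Taking traces gives $\E\norm{A-I}_{\HS}^2\le\eta\caN_1$. This bound tends to zero only when $\theta<\beta/2$.
With $m$ independent blocks we can gain the small factor $\eta$ a total of $m$ times, while paying the dimension factor $\caN_1$ once.

\begin{lemma}\label{lem:key}
  For every integer $1\le m\le n$,
  \[
    \bbP\big\{\norm{A^{-1}}>8m^2\big\}\le4\caN_1(2m\eta)^m .
  \]
  Consequently, $\norm{A^{-1}}=O_{\bbP}(1)$.
\end{lemma}

\begin{proof}
  Partition the sample into $m$ blocks of sizes $n_j\ge\lfloor n/m\rfloor\ge n/(2m)$.
  Define $A_j$ like $A$, with the same $\lambda$, but averaging over block $j$ only.
  The $A_j$ are independent positive operators with $A=\sum_j(n_j/n)A_j$, so $\sum_jA_j\preceq2mA$.
  The calculation \eqref{eq:second} for $n_j$ points gives $\E(A_j-I)^2\preceq2m\eta Q$.

  Let $S_j=\psi(A_j)$, where $\psi(t)=\max(1-t,0)$.
  For $t\ge0$ we have $0\le\psi(t)\le1$, $\psi(t)^2\le(t-1)^2$ and $(1-\psi(t))^2\le t$. By the spectral theorem,
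  \[
    \norm{S_j}\le1,\qquad \E S_j^2\preceq2m\eta Q,\qquad \norm{(I-S_j)v}^2\le\ang{v,A_jv}\quad(v\in\caH).
  \]
  Thus $\E\norm{S_m}_{\HS}^2\le2m\eta\caN_1$, and for any fixed Hilbert--Schmidt operator $M$,
  \[
    \E\norm{S_jM}_{\HS}^2=\tr\big(M^*\,\E[S_j^2]\,M\big)\le2m\eta\norm{M}_{\HS}^2 .
  \]
  By independence we may apply this conditionally with $M=S_{j+1}\cdots S_m$.
  The product $\Pi=S_1\cdots S_m$ therefore satisfies $\E\norm{\Pi}_{\HS}^2\le\caN_1(2m\eta)^m$.
  By Markov's inequality, $\norm{\Pi}\le\norm{\Pi}_{\HS}\le1/2$ outside an event of probability at most $4\caN_1(2m\eta)^m$.
  When $\norm{\Pi}\le1/2$, telescoping and Cauchy--Schwarz give, for every $v\in\caH$,
  \[
    \frac{\norm{v}}2\le\norm{(I-\Pi)v}
    =\Big\lVert\sum_{j=1}^mS_1\cdots S_{j-1}(I-S_j)v\Big\rVert
    \le\sum_{j=1}^m\ang{v,A_jv}^{1/2}
    \le\big(2m^2\ang{v,Av}\big)^{1/2}.
  \]
  That is, $A\succeq I/(8m^2)$.

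  Finally, $\caN_1=\E\norm{z_1}^2\le n\eta=O(n)$. For any fixed $m>1/(1-\alpha\theta)$, the exceptional probability thus tends to zero.
\end{proof}

\subsection{The noisy case}

\begin{lemma}\label{lem:bias}
  We have $\Bias^2(\lambda)=(1+O_{\bbP}(\sqrt\eta))\,\caB$.
\end{lemma}

\begin{proof}
  Introduce the population ridge solution and its residual,
  \[
    f_\lambda=\sum_\ell\frac{\lambda_\ell c_\ell}{\lambda_\ell+\lambda}e_\ell\in\caH,\qquad
    r=f^*-f_\lambda=\sum_\ell\frac{\lambda c_\ell}{\lambda_\ell+\lambda}e_\ell\in L^2 .
  \]
  Then $\norm{r}_{L^2}^2=\caB$, and $\E[r(x)k_x]=\lambda f_\lambda$ by \eqref{eq:mercer}.
  Since $(T_X+\lambda)(\tilde f_\lambda-f_\lambda)=\frac1n\sum_ir(x_i)k_{x_i}-\lambda f_\lambda$, we get
  \[
    \tilde f_\lambda-f_\lambda=WA^{-1}w,\qquad w=\frac1n\sum_{i=1}^n\big(r(x_i)z_i-\E[r(x_i)z_i]\big).
  \]
  By independence and \eqref{eq:lev}, $\E\norm{w}^2\le\frac1n\E[r(x_1)^2\norm{z_1}^2]\le\eta\caB$.
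  Now \eqref{eq:white}, Markov's inequality and Lemma~\ref{lem:key} yield
  \[
    \big|\Bias(\lambda)-\sqrt{\caB}\big|\le\norm{\tilde f_\lambda-f_\lambda}_{L^2}\le\norm{A^{-1}}\,\norm{w}=O_{\bbP}\big(\sqrt{\eta\caB}\big).\qedhere
  \]
\end{proof}

\begin{lemma}\label{lem:var}
  We have $\Var(\lambda)=(1+O_{\bbP}(\sqrt\eta))\,\sigma^2\caN_2/n$.
\end{lemma}

\begin{proof}
  Put $G=A^{-1}Q^{1/2}$ and $D=I-Q$, so that $\frac1n\sum_iz_i\otimes z_i=A-D$.
  By \eqref{eq:bv} and \eqref{eq:white},
  \[
    \frac{n}{\sigma^2}\Var(\lambda)=\frac1n\sum_{i=1}^n\norm{G^*z_i}^2
    =\ang{G,(A-D)G}_{\HS}
    =\ang{G,Q^{1/2}}_{\HS}-\ang{G,DG}_{\HS}.
  \]
  Substitute $G=Q^{1/2}+U$, where $U=A^{-1}(I-A)Q^{1/2}$. As $\tr Q-\tr(DQ)=\caN_2$, the right side equals
  \[
    \caN_2+\ang{U,(I-2D)Q^{1/2}}_{\HS}-\ang{U,DU}_{\HS}.
  \]
  Both $D$ and $I-2D$ have norm at most one, so
  \[
    \Big|\frac{n}{\sigma^2}\Var(\lambda)-\caN_2\Big|\le\sqrt{\caN_1}\,\norm{U}_{\HS}+\norm{U}_{\HS}^2 .
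  \]
  By \eqref{eq:second}, Markov's inequality and Lemma~\ref{lem:key}, we have $\norm{U}_{\HS}\le\norm{A^{-1}}\,\norm{A-I}_{\HS}=O_{\bbP}(\sqrt{\eta\caN_1})$.
  The error is therefore $O_{\bbP}(\sqrt\eta\,\caN_1)$, and $\caN_1\asymp\caN_2$ by Proposition~\ref{prop:series}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
  For (i), add Lemmas~\ref{lem:bias} and~\ref{lem:var} and insert the orders from Proposition~\ref{prop:series}.

  For (ii), rewrite \eqref{eq:bv} as $\Var(\lambda)=\frac{\sigma^2}{n}\tr\big(T\,T_X(T_X+\lambda)^{-2}\big)$.
  This is nonincreasing in $\lambda$, because $t/(t+\lambda)^2$ is nonincreasing in $\lambda$ for each $t\ge0$.
  Fix $\theta'\in(0,\beta)$ and put $\tau=n^{-\theta'}$. For large $n$ we have $\lambda\le\tau$, so Lemma~\ref{lem:var} at $\tau$ gives
  \[
    \caE(\lambda)\ge\Var(\lambda)\ge\Var(\tau)=\Theta_{\bbP}\big(\sigma^2n^{-(1-\theta'/\beta)}\big).
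  \]
  The claim follows since $\theta'$ can be arbitrarily close to $\beta$.
\end{proof}

\subsection{The noiseless case}

Now $\caE(\lambda)=\Bias^2(\lambda)$. For small $\lambda$ we again pass to a larger parameter $\tau$, this time by a deterministic inequality.
Write $W_\tau$ and $A_\tau$ for $W$ and $A$ formed with $\tau$ in place of $\lambda$.

\begin{lemma}\label{lem:interp}
  If $f^*\in[\caH]^t$ with $1\le t\le2$, then for all $0<\lambda\le\tau$,
  \[
    \Bias(\lambda)\le\norm{A_\tau^{-1}}\,\tau^{t/2}\,\norm{f^*}_{[\caH]^t}.
  \]
\end{lemma}

\begin{proof}
  As $f^*\in\caH$, the error $h=f^*-\tilde f_\lambda$ solves $(T_X+\lambda)h=\lambda f^*$.
  Write $h=W_\tau g$. From $T_X+\tau\preceq(\tau/\lambda)(T_X+\lambda)$ we obtain
  \[
    \frac{\norm{g}^2}{\norm{A_\tau^{-1}}}\le\ang{g,A_\tau g}=\ang{h,(T_X+\tau)h}\le\tau\ang{h,f^*}\le\tau\norm{g}\,\norm{W_\tau f^*}.
  \]
  Hence $\norm{h}_{L^2}\le\norm{g}\le\norm{A_\tau^{-1}}\,\tau\norm{W_\tau f^*}$ by \eqref{eq:white}.
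  Finally, $\lambda_\ell+\tau\ge\lambda_\ell^{t-1}\tau^{2-t}$ gives
  \[
    \tau^2\norm{W_\tau f^*}^2=\sum_\ell\frac{\tau^2c_\ell^2}{\lambda_\ell(\lambda_\ell+\tau)}\le\tau^t\norm{f^*}_{[\caH]^t}^2.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
  Part (i) follows from Lemma~\ref{lem:bias}, which does not involve the noise, and Proposition~\ref{prop:series}.

  For (ii), fix $1\le t<\min(s,2)$ and $\theta'\in(0,\beta)$, and put $\tau=n^{-\theta'}$.
  Lemma~\ref{lem:interp} and Lemma~\ref{lem:key} at $\tau$ give $\caE(\lambda)=O_{\bbP}(n^{-t\theta'})$.
  The exponent $t\theta'$ can be arbitrarily close to $\min(s,2)\beta$.

  For (iii), we use the standard dimension count from optimal recovery.
  The span of $e_1,\dots,e_{n+1}$ contains a nonzero function $f$ vanishing at $x_1,\dots,x_n$. Scale it so that $\norm{f}_{[\caH]^s}=R$.
  With this target all labels are zero, so $\hat f_\lambda=0$ and the risk is $\norm{f}_{L^2}^2\ge\lambda_{n+1}^sR^2$.
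\end{proof}

\section{Conclusion}

We have derived the learning curves of \citep{source} from two second moments: that of the normalized sample covariance and that of the centered residual.
Exponential concentration can be avoided because, for $\theta<\beta$, these moments gain a fixed power of $n$, and finitely many independent blocks raise this gain to any power required.

Our argument does not address two questions raised in \citep{source} for $\theta\ge\beta$: the exact order of the variance, and the bias when $s<1$.
It would also be interesting to know whether second moments suffice for the other spectral algorithms treated in \citep{analytic}.

\appendix

\section{Auxiliary results}

The following series estimates are standard (compare \citep{source}). We include their proof for completeness.

\begin{proposition}\label{prop:series}
  Under Assumptions~\ref{assu:edr} and~\ref{assu:source}, as $\lambda\to0$,
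  \[
    \caN_1(\lambda)\asymp\caN_2(\lambda)\asymp\lambda^{-1/\beta},\qquad
    \caB(\lambda)\asymp
    \begin{cases}
      \lambda^s,&s<2,\\
      \lambda^2\ln(1/\lambda),&s=2,\\
      \lambda^2,&s>2.
    \end{cases}
  \]
\end{proposition}

\begin{proof}
  Let $J=\lceil\lambda^{-1/\beta}\rceil$. Uniformly in $\ell$, we have $\lambda_\ell+\lambda\asymp\ell^{-\beta}$ for $\ell\le J$ and $\lambda_\ell+\lambda\asymp\lambda$ for $\ell>J$.
  Also $c_\ell^2\asymp\ell^{-s\beta-1}$. Therefore
  \[
    \caN_p(\lambda)\asymp J+\lambda^{-p}\sum_{\ell>J}\ell^{-p\beta}\asymp J,\qquad
    \caB(\lambda)\asymp\lambda^2\sum_{\ell\le J}\ell^{(2-s)\beta-1}+\sum_{\ell>J}\ell^{-s\beta-1}.
  \]
  The last sum has order $J^{-s\beta}\asymp\lambda^s$.
  The sum over $\ell\le J$ has order $\lambda^{s-2}$, $\ln(1/\lambda)$ or $1$, according as $s<2$, $s=2$ or $s>2$.
\end{proof}

\end{document}
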